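# The Price of the Identifiable Window: Sharp Error Bounds for Identifiable Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiable maximum likelihood (IML) estimator of AdaptivePnP maximizes the likelihood over a window of parameters whose normalized Cramér–Rao bounds meet a tolerance $\tau$. However, these are only lower bounds, so the estimator itself need not meet the tolerance. We determine its error for Gaussian data with $d$ variance components of arbitrary spectra. For $d=2$, the relative error is at most $(1+o(1))\tau$, uniformly over forward operators. For general $d$, the worst-case relative error of a single parameter has order $\min\{1,\tau\sqrt d\}$, even though the true parameter lies in the window. Some loss is unavoidable: the best estimator with values in the window has error of order $\tau\sqrt{\log 2d}$, and a monotone iteration attains this order. In contrast, unconstrained maximum likelihood has error at most $(1+o(1))\tau$. For large $d$, the IML estimator recovers this accuracy when its tolerance is relaxed by a margin of order $\tau^2\sqrt{\log d}$, and this order is necessary. The upper bounds allow $d=o(\tau^{-6})$, concern global maximizers, and place no condition on the spectra beyond the window itself.

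## I. Introduction

Plug-and-play (PnP) reconstruction combines a forward model with an image denoiser [1], and it requires a noise level and a step size. Duba-Sullivan, Reid, Bouman, and Buzzard [2] recently proposed AdaptivePnP, which treats these parameters as variance components of the residual. Their IML estimator searches only the identifiable window, where the Cramér–Rao bound permits a normalized root mean squared error (NRMSE) of $\tau$ for every parameter.

The estimator is defined in [2] for any number $d$ of parameters. For $d=2$, that paper describes the window and proves that the estimate exists. This leaves a basic question: if the true parameter lies in the window, is the error of the IML estimator actually about $\tau$?

Several lines of work address the unconstrained maximum likelihood (ML) estimator. Asymptotic theory gives normality for a fixed number of covariance parameters [3], [4], but the general efficiency theorem of [4] assumes that the likelihood has no distant near-maximizers. Finite-sample bounds for two components are given in [5], with constants that depend on the extreme eigenvalues and the signal-to-noise ratio. Uniform approximations with growing $d$ are given in [6], but they concern the score rather than the maximizer. Concavity results [7] use repeated observations, and general high-dimensional expansions [8] assume a bounded parameter set and a consistent estimate.

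Order-restricted inference comes closer to our question. Imposing correct inequalities can increase the error of one coordinate or linear function [9], [10], [11]. However, those inequalities are prescribed in advance. The identifiable window is a nonlinear set generated by the same Fisher information that governs the error.

In this paper, we determine the cost of imposing the window. Our main contributions are:

- Matching upper and lower bounds of order $\min\{1,\tau\sqrt d\}$ for the IML estimator, together with the margin needed to remove the loss;
- The optimal error among all estimators with values in the window, and an estimator that attains it;
- A proof that the two-parameter estimator of [2] meets its tolerance asymptotically, including at the edges of the window; and
- A proof that the window condition alone excludes distant maximizers of the likelihood for $d\le\tau^{-6}$.

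## II. Multi-Component Virtual Model

In the virtual model of [2], the Fourier coefficients of the residual are independent with variances $\sigma^2+\gamma^2\lambda_j$. Allowing several stationary error or noise components, such as one for each subband, gives

$$\tilde Z\sim\mathcal N\big(0,\operatorname{diag}(\Lambda\theta)\big),\qquad \theta\in(0,\infty)^d. \tag{1}$$

Here $\Lambda$ is a known nonnegative $M\times d$ matrix of rank $d$ with no zero row. Its columns are the spectra of the components.

The Fisher information is $\mathcal I(\theta)=\frac12\Lambda^{\mathsf T}\operatorname{diag}(\Lambda\theta)^{-2}\Lambda$. Let $T_i(\theta)=[\mathcal I(\theta)^{-1}]_{ii}^{1/2}$. The normalized Cramér–Rao bounds and the identifiable window of [2] are

$$V_i(\theta)=T_i(\theta)^2/\theta_i^2,\qquad \mathcal W_\tau=\{\theta: V_i(\theta)\le\tau^2\text{ for all }i\}.$$

For $t\in[0,\infty]$, let $\hat\theta^{(t)}$ maximize the likelihood over $\mathcal W_{\tau+t\tau^2}$. Thus $t=0$ gives the IML estimator and $t=\infty$ gives the ML estimator. Ties may be broken in any measurable way. If the maximum is not attained, any feasible point may be returned.

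We measure an estimator, which may depend on $\Lambda$ and $\tau$, by its worst-case NRMSE with the loss capped at one:

$$\mathcal R(\hat\theta)=\sup_{M,\Lambda}\ \sup_{\theta\in\mathcal W_\tau}\ \max_{i}\ \Big(\mathbb E_\theta\min\{1,(\hat\theta_i/\theta_i-1)^2\}\Big)^{1/2}.$$

The maximum over $i$ is outside the expectation, so $\mathcal R$ is the error of a single parameter. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\tau$ is smaller than an absolute constant.

## III. Estimation Error on the Identifiable Window

The upper bounds in this section assume $d\le\tau^{-6}$, while the lower bounds hold for every $d$. Formal statements and proofs are in the Appendix.

### A. Error of the IML Estimator

Theorem A.6 shows that

$$\mathcal R(\hat\theta^{(t)})\le\tau\Big(1+C\sqrt\tau+C\tau^3\sqrt d+C\sqrt d\,e^{-ct^2}\Big), \tag{2}$$

$$\mathcal R(\hat\theta^{(t)})\ge c\min\big\{1,\ \tau+\tau\sqrt d\,e^{-Ct^2}\big\}. \tag{3}$$

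Since $\mathcal R\le1$, setting $t=0$ gives, for every $d$,

$$\mathcal R(\hat\theta_{\rm IML})\asymp\min\{1,\tau\sqrt d\}. \tag{4}$$

With $d\asymp\tau^{-2}$ components, the IML estimator can therefore miss a parameter by a constant fraction of its value, while the ML estimator still has error about $\tau$. The loss occurs at corners of the window. Each active constraint creates a bias of order $\tau$, and the likelihood can transfer all of these biases to one parameter. This is the mechanism found for linear functions under orthant constraints in [11].

Two components are too few for this accumulation. Corollary A.7 shows that $\mathcal R(\hat\theta_{\rm IML})\le(1+o(1))\tau$ for $d=2$ as $\tau\to0$.

### B. Impact of a Margin

Let $d\to\infty$ with $d\tau^6\to0$. If $t\ge C\sqrt{\log d}$, then (2) gives an error of at most $(1+o(1))\tau$. If $t\le c\sqrt{\log d}$, then (3) gives an error of at least $c\min\{1,\tau d^{1/4}\}$. Thus, a margin of order $\tau^2\sqrt{\log d}$ is necessary and sufficient.

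### C. Lifted ML Estimator

An algorithm may require its parameters to stay in $\mathcal W_\tau$. Algorithm 1 enforces this by raising only those parameters that violate the tolerance.

> **Algorithm 1: Lifted ML**
>
> **Input:** $\tilde z$, $\Lambda$, and $\tau$ with $\mathcal W_\tau\ne\emptyset$
>
> 1. $\theta^0\gets\hat\theta^{(\infty)}$
> 2. For $k=0,1,\dots$, set $\theta^{k+1}\gets\max\{\theta^k,\ T(\theta^k)/\tau\}$ componentwise
> 3. Return $\hat\theta_{\rm lift}=\lim_k\theta^k$

Theorem A.8 shows that this estimator is optimal up to a constant:

$$\mathcal R(\hat\theta_{\rm lift})\le C\tau\sqrt{\log 2d}, \tag{5}$$

$$\mathcal R(\hat\theta)\ge c\min\{1,\tau\sqrt{\log 2d}\}\quad\text{for every }\hat\theta\text{ with values in }\mathcal W_\tau. \tag{6}$$

In particular, for large $d$, no estimator can both stay in the window and meet the tolerance that defines it.

## IV. Conclusion

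We determined the price of restricting an estimate to the identifiable window. The worst-case error has order $\tau$ without the restriction, $\tau\sqrt{\log 2d}$ for the best restricted estimator, and $\min\{1,\tau\sqrt d\}$ for the IML estimator. These results support the two-parameter estimator of [2], and they suggest using a margin or a lift when there are many components.

The analysis concerns one residual drawn from (1). It does not address the feedback between PnP iterations, which the window was found to stabilize in [2]. The constants are not explicit, so the bounds do not certify a particular value such as $\tau=0.05$.

## Appendix: Derivations of the Error Bounds

Products, quotients, and inequalities of vectors are componentwise. The norm $\|\cdot\|$ is the Euclidean or operator norm.

We begin with the order structure of the window, an instance of the theory of monotone homogeneous maps [12].

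**Lemma A.1 (Structure of the Window).**

(i) *The window is closed under positive scaling and componentwise minima. For $d=2$, it is an interval of ratios $\theta_2/\theta_1$.*

(ii) *If $\theta\in\mathcal W_\tau$ and $\|\theta'/\theta-1\|_\infty\le\kappa<1$, then $\theta'\in\mathcal W_{\tau(1+\kappa)/(1-\kappa)}$.*

(iii) *Algorithm 1 converges to the least point of $\mathcal W_\tau$ above $\theta^0$.*

*Proof.* If $\theta\le\theta'$, then $\mathcal I(\theta)\succeq\mathcal I(\theta')$, so $T(\theta)\le T(\theta')$. Also, $T(x\theta)=xT(\theta)$ for $x>0$, and $\mathcal W_\tau=\{T(\theta)\le\tau\theta\}$. This gives (ii) and the first part of (i). For $d=2$, the functions $\sqrt{V_1}=T_1(1,\theta_2/\theta_1)$ and $\sqrt{V_2}=T_2(\theta_1/\theta_2,1)$ are monotone in the ratio.

By scaling, some $w\in\mathcal W_\tau$ lies above $\theta^0$. The iterates increase, and by induction they stay below every such $w$. Their limit satisfies $T(\theta)\le\tau\theta$ by continuity. ∎

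Now fix a true parameter $\theta\in\mathcal W_\tau$. Except in the lower bounds, assume $d\le\tau^{-6}$. Let

$$z=\tilde Z/\sqrt{\Lambda\theta}\sim\mathcal N(0,I),\qquad X=z^2,\qquad \xi=X-1.$$

The matrix $B=\operatorname{diag}(\Lambda\theta)^{-1}\Lambda\operatorname{diag}(\theta)$ is nonnegative with row sums one. Let $L$ be its range, $U$ an orthonormal basis matrix for $L$, $P=UU^{\mathsf T}$, and $p_j=P_{jj}$.

We represent a candidate $\theta(1+h)$ by $\eta=Bh\in L$ and write $s=1+\eta$. Twice the negative log-likelihood is, up to a constant,

$$\ell(\eta)=\sum_j\big(\log s_j+X_j/s_j\big).$$

We have $h_i=\langle a_i,\eta\rangle$, where $a_i=B(B^{\mathsf T}B)^{-1}e_i$ and $2\|a_i\|^2=V_i(\theta)$. Consequently,

$$\|\eta\|_\infty\le\|h\|_\infty\le\tau\|\eta\|,\qquad 0<p_j\le\tau^2,\qquad \|\operatorname{diag}(y)P\|_F\le\tau\|y\|. \tag{7}$$

The second statement follows by taking $\eta=Pe_j$ in the first and noting that $\mathbf 1\in L$. It implies the third. Also, $\sum_jp_j=d$.

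We use Gaussian concentration in the following form, obtained by Lipschitz extension. If $f$ is $K$-Lipschitz in $z$ on an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1/2$, then

$$\mathbb P\big(\mathcal A,\ |f-\mathbb E[f\mid\mathcal A]|>x\big)\le Ce^{-cx^2/K^2}. \tag{8}$$

Set $\beta=1/100$ and

$$\Gamma=\|U^{\mathsf T}\operatorname{diag}(\xi)U\|,\qquad\mathcal G=\{\Gamma\le\beta\},\qquad\mathcal B=\{\eta\in L:\|\eta\|_\infty\le\beta\}.$$

On $\mathcal G$, we have $\|P\operatorname{diag}(z)\|\le2$. In particular, $\mathcal G$ is compact. For $\omega\in[0,1]$, let $\ell_\omega$ be $\ell$ with $X$ replaced by $X^\omega=1+\omega\xi\ge0$.

**Lemma A.2 (Local Estimate).** *For $0<x\le1$, $\mathbb P(\Gamma>x)\le2de^{-x^2/(8\tau^2)}$. On $\mathcal G$, the Hessian $H$ of $\ell_\omega$ at any $\eta\in\mathcal B$ satisfies*

$$\tfrac12I\preceq H\preceq2I,\qquad\|H-I\|\le C(\Gamma+\|\eta\|_\infty). \tag{9}$$

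*The minimizer $\hat\eta_\omega$ of $\ell_\omega$ over $\mathcal B$ is $C$-Lipschitz in $z$ on $\mathcal G$, and $\|\hat\eta_\omega\|\le2\|P\xi\|$.*

*Proof.* For $|y|\le1/4$, we have $\log\mathbb Ee^{y\xi_j}\le2y^2$. Let $u_j^{\mathsf T}$ be the rows of $U$. Then, for $|y|\le1/(4\tau^2)$,

$$\sum_j\log\mathbb Ee^{y\xi_ju_ju_j^{\mathsf T}}\preceq2y^2\tau^2I.$$

The matrix Laplace transform bound [13] bounds each tail by $de^{-yx+2y^2\tau^2}$. Take $y=x/(4\tau^2)$.

Next, $H=U^{\mathsf T}\operatorname{diag}(2X^\omega/s^3-1/s^2)U$. Since $X^\omega\ge0$, bounding $s$ between $1\pm\|\eta\|_\infty$ gives (9). At a common point of $\mathcal B$, the gradients for $z,z'\in\mathcal G$ differ by $\omega P[(z+z')(z-z')/s^2]$, which has norm at most $C\|z-z'\|$. Both remaining claims follow from strong convexity and $\nabla\ell_\omega(0)=-\omega P\xi$. ∎

The bound $\|\hat\eta_\omega\|\le2\|P\xi\|$ keeps the minimizer inside $\mathcal B$ only when $d\le c\tau^{-2}$. To go further, we control its mean. The resulting range of $d$ is the one familiar from stratified models whose leading bias vanishes [14].

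Write $\hat\eta=\hat\eta_1=B\hat h$ and $g=(\xi-\hat\eta)/(1+\hat\eta)^2$.

**Lemma A.3 (Bias of the Local Estimate).** *For every event $\mathcal A\subseteq\mathcal G$ with $\mathbb P(\mathcal A^c)\le\tau^6$,*

$$\|\mathbb E[\hat\eta\mid\mathcal A]\|+\|\mathbb E[g\mid\mathcal A]\|\le C_0\tau^3\sqrt d, \tag{10}$$

*where $C_0$ is absolute. Moreover,*

$$\mathbb P\big(\mathcal G,\ \|\hat h\|_\infty>C\tau+x\big)\le Cde^{-cx^2/\tau^2}. \tag{11}$$

*Proof.* Fix $\omega$, and in this proof put $s=1+\hat\eta_\omega$ and $g=(X^\omega-s)/s^2$. Let

$$\mathcal G_\omega=\{\Gamma\le\beta/2,\ \|\hat\eta_\omega\|_\infty\le\beta/2\}.$$

We first prove (10) for this $\omega$ assuming $\mathbb P(\mathcal G_\omega^c)\le\tau^6$, and then remove the assumption.

*Step 1: Cutoff.* By (7) and Lemma A.2, both $\Gamma$ and $\|\hat\eta_\omega\|_\infty$ are at most $\beta/2+C\tau<\beta$ within distance $2$ of $\mathcal G_\omega$. There the minimizer is interior, so $Pg=0$ and $s$ is a smooth function of $X$.

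Let $\chi=(1-\operatorname{dist}(z,\mathcal G_\omega))_+$, and fix a unit vector $v\in\mathbb R^M$. For a smooth vector field $q(X)$ with $|q_j|\le C(|v_j|+\sqrt{p_j})$, Gaussian integration by parts gives

$$\mathbb E[\chi\langle\xi,q\rangle]=2\,\mathbb E\Big[\chi\sum_jX_j\frac{\partial q_j}{\partial X_j}\Big]+O(\tau^3\sqrt d). \tag{12}$$

Indeed, the remainder is $\mathbb E\langle\nabla\chi,zq\rangle$. We have $\|\nabla\chi\|\le1$ and $\nabla\chi=0$ almost everywhere on $\mathcal G_\omega$, so Cauchy–Schwarz gives the stated bound.

*Step 2: First integration by parts.* Define

$$W=\operatorname{diag}(s)^{-2},\quad G_1=U(U^{\mathsf T}WU)^{-1}U^{\mathsf T},\quad G_2=UH^{-1}U^{\mathsf T},\quad q=W\big(v+G_1(I-W)v\big).$$

Then $Pq=Pv$ and $s^2q-v\in L$. Since $\omega\xi=\hat\eta_\omega+s^2g$,

$$\langle\hat\eta_\omega+g,v\rangle=\omega\langle\xi,q\rangle. \tag{13}$$

The equation $Pg=0$ gives $\hat\eta_\omega=\omega G_1W\xi$, and differentiating that equation gives $ds=\omega G_2W\,dX$. Differentiating the two conditions on $q$ gives $dq=-2(I-WG_1)(q\,ds/s)$. Hence

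$$\partial q/\partial X=-2\omega NW,\qquad N=(I-WG_1)\operatorname{diag}(q/s)\,G_2.$$

Let $\alpha$ be the diagonal of $N$. Since $G_2(I-WG_1)=0$, we have $\sum_j\alpha_j=\operatorname{Tr}N=0$. Using $X/s^2-1=\xi/s^2-(1+s)\hat\eta_\omega/s^2$, we obtain

$$\sum_jX_j\frac{\partial q_j}{\partial X_j}=-2\omega\langle\xi,Q\alpha\rangle,\qquad Q=W-\omega WG_1W\operatorname{diag}(1+s). \tag{14}$$

*Step 3: Second integration by parts.* Suppose $G=PGP$ and $G'=PG'P$ have norm at most one. Then the diagonals of $\operatorname{diag}(y)G$ and $G\operatorname{diag}(y)G'$ have Euclidean norm at most $\tau^2\|y\|$. The first claim follows from $|G_{jj}|\le p_j$. The second follows from (7) and

$$|\operatorname{Tr}(\operatorname{diag}(w)G\operatorname{diag}(y)G')|\le\|\operatorname{diag}(w)G\|_F\,\|\operatorname{diag}(y)G'\|_F.$$

Thus $\|\alpha\|\le C\tau^2$. Also, $|\alpha_j|\le Cp_j$ and $\|N\|_F\le C\tau$. It follows that $|(Q\alpha)_j|\le C\sqrt{p_j}$, so (12) applies to $Q\alpha$.

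This field depends on $X$ through $s$, and also directly through $H$. We bound the two contributions to the sum in (12) in terms of $\Theta=(\sum_jp_jX_j^2)^{1/2}$, which satisfies $\mathbb E\Theta^2=3d$.

First, hold $X$ fixed and vary $s$ in an arbitrary direction $w\in\mathbb R^M$. The derivatives of $W,G_1,G_2,Q$, and $q/s$ have norm at most $C\|w\|_\infty$. For $G_2$, this uses $X^\omega\ge0$ and $U^{\mathsf T}\operatorname{diag}(X^\omega)U\preceq2I$. By the product rule and the diagonal estimates above, $J=\partial(Q\alpha)/\partial s$ satisfies $\|Jw\|\le C\tau^2\|w\|_\infty$. The little Grothendieck inequality [15], applied to $J^{\mathsf T}J\succeq0$ and the vectors $u_j$ of length at most $\tau$, gives

$$\|JU\|_F^2=\sum_{j,k}(J^{\mathsf T}J)_{jk}\langle u_j,u_k\rangle\le\frac\pi2\tau^2\max_{\|w\|_\infty\le1}\|Jw\|^2\le C\tau^6.$$

The first contribution is therefore at most $|\operatorname{Tr}(\operatorname{diag}(X)JG_2W)|\le C\tau^3\Theta$.

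Second, hold $s$ fixed. Then $\partial\alpha_k/\partial X_j=-2\omega s_j^{-3}N_{kj}(G_2)_{jk}$, and $|(G_2)_{jk}|\le2\tau\sqrt{p_j}$. Each row of $Q-W$ has norm at most $C\tau$. The second contribution is therefore at most

$$C\tau\sum_jX_j\sqrt{p_j}\,\big(|\alpha_j|+\tau\|Ne_j\|\big)\le C\tau^3\Theta.$$

Combining (12)–(14) gives $\|\mathbb E[\chi(\hat\eta_\omega+g)]\|\le C\tau^3\sqrt d$. The two summands lie in $L$ and $L^\perp$, so each obeys this bound.

On $\mathcal G$, we have $|\langle g,v\rangle|\le|\langle\xi,v\rangle|+C\|P\xi\|(1+\|\xi v\|)$. Hence both $\langle g,v\rangle$ and $\langle\hat\eta_\omega,v\rangle$ have second moment at most $Cd$ on $\mathcal G$. Replacing $\chi$ by $1_{\mathcal A}$ thus costs at most $C\tau^3\sqrt d$. This proves (10) under the assumption.

*Step 4: Continuation.* The function $b(\omega)=\|\mathbb E[\hat\eta_\omega\mid\mathcal G]\|$ is continuous, and $b(0)=0$. Suppose $b(\omega)\le C_0+1$. Applying (8) to the $d$ functions $\langle a_i,\hat\eta_\omega\rangle$ gives (11) for this $\omega$. With Lemma A.2, this implies $\mathbb P(\mathcal G_\omega^c)\le\tau^6$. Then (10) gives $b(\omega)\le C_0$, because $\tau^3\sqrt d\le1$. By continuity, $b\le C_0$ on $[0,1]$, so both conclusions hold at $\omega=1$. ∎

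To exclude distant maximizers, we cover the level sets of

$$D(\Delta)=\sum_j\log(1+\Delta_j^2),\qquad\Delta\in L.$$

Related covering bounds are proved with multiscale weights in [16]. Here we use the Brascamp–Lieb inequality instead.

**Lemma A.4 (Covering).** *Fix $\delta>0$, and let $\tau$ be small enough in terms of $\delta$. For each $n\ge1/\tau$, there is a set $\mathcal N_n\subset L$ of at most $e^{11\tau n}$ points such that every $\Delta\in L$ with $D(\Delta)\le n$ can be written as*

$$\Delta=u+r,\qquad u\in\mathcal N_n,\quad\|r\|^2\le100n,\quad\|r\|_\infty\le\delta.$$

*Proof.* Let $\varphi$ be the standard normal density and $f(x)=\varphi(x)+1/(\pi d(1+x^2))$. The unit vectors $w_j=Pe_j/\sqrt{p_j}$ satisfy $\sum_jp_jw_jw_j^{\mathsf T}=P$. The geometric Brascamp–Lieb inequality [17] therefore gives

$$\int_L\prod_jf(\langle x,w_j\rangle)^{p_j}\,dx\le\Big(\int f\Big)^d\le e.$$

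Let $\nu$ be the probability measure proportional to this integrand. With $\varphi$ in place of $f$, the integrand is the standard Gaussian density on $L$. Thus, for $\nu_\Delta=\mathcal N(\sqrt\tau\Delta,I_L)$ and $b_j=\Delta_j\sqrt{\tau/p_j}$, bounding $f$ below by either summand gives

$$\operatorname{KL}(\nu_\Delta\|\nu)\le1+\sum_jp_j\min\big\{b_j^2/2,\ \log(\pi d(2+b_j^2))\big\}.$$

If $|\Delta_j|\le1$, the $j$th term is at most $\tau\Delta_j^2/2$. Otherwise, use the second entry of the minimum. The resulting term increases with $p_j$, so it is at most $\tau^2\log(\pi d(2+\Delta_j^2/\tau))$. Since $d\le\tau^{-6}$, both bounds are at most $\tau\log(1+\Delta_j^2)$. Hence $\operatorname{KL}(\nu_\Delta\|\nu)\le1+\tau n$.

Suppose the level set contained $k=\lceil e^{10\tau n}\rceil$ points at pairwise distances greater than $10\sqrt n$. Nearest-mean decoding would distinguish their laws $\nu_\Delta$ with error at most $(k-1)e^{-100\tau n/8}<1/2$. Fano's inequality would then give $5\tau n\le1+\tau n+\log2$, which is false. So at most $e^{10\tau n}$ balls of radius $10\sqrt n$ cover the level set.

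Finally, let $r$ be the remainder from one of their centers. While some $|\langle a_i,r\rangle|$ exceeds $\delta$, subtract $\pm(\delta/\tau^2)a_i$ with the matching sign. Each step lowers $\|r\|^2$ by at least $\delta^2/\tau^2$. There are therefore at most $(2d+1)^{100n\tau^2/\delta^2}\le e^{\tau n}$ possible total corrections. At termination, $\|r\|_\infty\le\delta$ by (7). ∎

**Theorem A.5 (Global Behavior of the Likelihood).** *Let $\theta\in\mathcal W_\tau$ and $d\le\tau^{-6}$. There is an event $\mathcal E$ of probability at least $1-e^{-c/\tau}$ on which $\Gamma\le\sqrt\tau$, $\|\hat h\|_\infty\le\sqrt\tau$, and*

$$\ell(\hat\eta+\Delta)-\ell(\hat\eta)\ge cD(\Delta)\ge\tfrac c2\min\{\|\Delta\|^2,\tau^{-2}\} \tag{15}$$

*for all $\Delta\in L$ with $1+\hat\eta+\Delta>0$. In particular, $\theta(1+\hat h)$ is the unique global ML estimate on $\mathcal E$. Moreover,*

$$\mathbb E[1_{\mathcal E}\hat h_i^2]^{1/2}\le\sqrt{V_i(\theta)}\,\big(1+C\sqrt\tau+C\tau^3\sqrt d\big). \tag{16}$$

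*Proof.* Let $\mathcal E_0=\{\Gamma\le\sqrt\tau,\ \|\hat h\|_\infty\le\sqrt\tau\}$. By Lemmas A.2 and A.3, $\mathbb P(\mathcal E_0^c)\le e^{-c/\tau}$.

First we prove (16). For $z,z'\in\mathcal E_0$, the score equations give $\bar H(\hat\eta-\hat\eta')=P[(X-X')/s'^2]$, where $\bar H$ is an averaged Hessian acting on $L$. By (9), $\hat\eta-P\xi$ is therefore $C\sqrt\tau$-Lipschitz on $\mathcal E_0$. Its conditional mean has norm at most $C\tau^3\sqrt d$, by (10) and $\mathbb E\xi=0$. Since $\mathbb E\langle a_i,\xi\rangle^2=V_i$, inequality (8) gives (16) for any $\mathcal E\subseteq\mathcal E_0$.

Next we prove (15). Its second inequality follows from (7) after shrinking $\Delta$ to norm $\min\{\|\Delta\|,1/\tau\}$. If $\|\Delta\|_\infty\le\beta/2$, the first follows from (9). Otherwise, $n/2<D(\Delta)\le n$ for a power of two $n\ge\beta^2/(8\tau^2)$.

Let $\delta\le\beta/4$ be a small absolute constant, chosen at the end. The constants below do not depend on $\delta$, and $\tau$ is taken small in terms of $\delta$. Write $\Delta=u+r$ as in Lemma A.4. After discarding unused points of $\mathcal N_n$, we have $u\ge-2$ and $D(u)\le2D(\Delta)+2\|r\|^2\le Cn$.

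Fix such a $u$, and put $S=\{j:|u_j|>\beta/2\}$ and $v=u1_{S^c}$. Then $|S|+\|v\|^2\le Cn$.

*Large coordinates.* For $j\in S$, the $j$th term of the likelihood difference is at least

$$Y_j=\inf\big\{\log(s'/s)+X_j(1/s'-1/s):\ |s-1|\le\delta,\ |s'-1-u_j|\le2\delta,\ s'>0\big\}.$$

These variables are independent. Let $\Phi(u_j,\delta)=\mathbb Ee^{-Y_j/4}$, with $\inf\emptyset=\infty$. The integrand is dominated by the integrable variable $2X_j^{-1/4}e^{X_j/3}$, so $\Phi$ is continuous. Direct integration gives

$$\Phi(x,0)^2=2\sqrt{1+x}/(2+x)\qquad(x>-1),$$

and $\Phi(x,0)=0$ for $x\le-1$. Thus $\Phi(x,0)<1$ for $x\ne0$. Also, $\Phi(x,\delta)\le Cx^{-1/4}$ for $x\ge1$.

Compactness now gives an absolute $c_1>0$ such that $\Phi(x,\delta)\le(1+x^2)^{-c_1}$ for $x\ge-2$, $|x|\ge\beta/2$, and all small $\delta$. By Markov's inequality, with probability at least $1-e^{-\delta n/4}$,

$$\sum_{j\in S}Y_j\ge4c_1\sum_{j\in S}\log(1+u_j^2)-\delta n\ge c_1\sum_{j\in S}\log(1+\Delta_j^2)-\delta n. \tag{17}$$

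*Small coordinates.* On $\mathcal G$, the following hold except with probability $Ce^{-c\delta^2n}$:

$$\sum_{j\in S}X_j\le Cn,\qquad|\langle\xi,v^2\rangle|\le\delta n,\qquad\|P(\xi v)\|\le\delta\sqrt n,\qquad|\langle g,v\rangle|\le\delta n. \tag{18}$$

The first two follow from Bernstein's inequality. The third follows from (8), since $\|P(\xi v)\|$ is $C$-Lipschitz on $\mathcal G$ and has second moment at most $2\tau^2\|v\|^2$.

For the fourth, let $\mathcal A$ be the part of $\mathcal G$ on which the second inequality holds. Then $\mathbb P(\mathcal A^c)\le\tau^6$, and $\|zv\|\le C\sqrt n$ on $\mathcal A$. Since $g=X/s^2-1/s$, any $z,z'\in\mathcal A$ satisfy

$$|\langle g-g',v\rangle|\le C\|(z+z')v\|\|z-z'\|+C\|z'v\|\|z'(s-s')\|+C\|v\|\|s-s'\|.$$

Because $s-s'\in L$, this is at most $C\sqrt n\,\|z-z'\|$. By (10), $|\mathbb E[\langle g,v\rangle\mid\mathcal A]|\le C\sqrt n\le\delta n/2$. So (8) gives the fourth inequality.

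For $j\notin S$, Taylor's theorem bounds the $j$th term of the likelihood difference below by

$$-g_j\Delta_j+(0.3+0.9\,\xi_j)\Delta_j^2.$$

Since $\langle g,r\rangle=0$ on $\mathcal E_0$,

$$\sum_{j\notin S}g_j\Delta_j=\langle g,v\rangle-\sum_{j\in S}g_jr_j,$$

$$\sum_{j\notin S}\xi_j\Delta_j^2=\langle\xi,v^2\rangle+2\langle P(\xi v),r\rangle+\langle\xi,r^2\rangle-\sum_{j\in S}\xi_jr_j^2.$$

Both sums are $O(\delta n)$. This follows from (18), the bounds on $r$, $|g_j|\le C(1+X_j)$, and $|\langle\xi,r^2\rangle|\le\Gamma\|r\|^2$.

Adding (17) gives $\ell(\hat\eta+\Delta)-\ell(\hat\eta)\ge cD(\Delta)-C\delta n$. This proves (15) once $\delta$ is small. Summed over $u$ and $n$, the exceptional probability is at most $\sum_nCe^{11\tau n-c\delta^2n}\le e^{-1/\tau}$. Removing these exceptions from $\mathcal E_0$ defines $\mathcal E$. ∎

Before turning to the constrained estimators, we note that every estimator satisfies

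$$\mathcal R(\hat\theta)\ge c\tau. \tag{19}$$

To see this, give each parameter its own group of $\lceil2/\tau^2\rceil$ coefficients. The window is then the whole orthant. The laws at $\mathbf 1$ and $\mathbf 1+\tau e_1$ have Kullback–Leibler divergence at most $3/4$, so Le Cam's two-point bound gives (19).

**Theorem A.6 (Error of the IML Estimator).** *For every $t\in[0,\infty]$, inequality (2) holds when $d\le\tau^{-6}$, and (3) holds for all $d$.*

*Proof.* First we prove (2). Let $\kappa=\min\{t\tau/4,\beta\}$ and

$$\mathcal K=\{Bh:\|h\|_\infty\le\kappa\},\qquad\varrho=\operatorname{dist}(\hat\eta,\mathcal K).$$

The set $\mathcal K$ lies in $\mathcal B$, and it is feasible by Lemma A.1(ii). On $\mathcal E$, (9) shows that some feasible point has $\ell\le\ell(\hat\eta)+\varrho^2$.

If $\varrho\le c/\tau$, then (15) confines this sublevel set to distance $C\varrho$ from $\hat\eta$. That ball is a compact set of positive parameters, so the constrained maximum is attained there. If $\varrho>c/\tau$, we use the cap on the loss. In either case,

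$$\min\{1,|\hat\theta_i^{(t)}/\theta_i-1|\}\le|\hat h_i|+C\tau\varrho\quad\text{on }\mathcal E.$$

By (16), and because $de^{-c\beta^2/\tau^2}\le\tau$, it suffices to show that

$$\mathbb E[1_{\mathcal G}\varrho^2]\le Cde^{-c\kappa^2/\tau^2}. \tag{20}$$

For $\kappa/\tau$ below any fixed constant, this follows from $\varrho\le2\|P\xi\|$. Otherwise, extend $\hat\eta$ from $\mathcal G$ to a $C$-Lipschitz map $F:\mathbb R^M\to L$ by Kirszbraun's theorem. By (8) and (10), $\|\mathbb EF\|\le C$, so $\mathbb EF\in\mathcal K/2$.

The Maurey–Pisier inequality [18] states that $\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi(\frac\pi2F'(z)z')$ for convex $\Psi$ and an independent copy $z'$ of $z$. Given $z$, the argument on the right is Gaussian with covariance at most $C^2I_L$. Thus, with $\zeta$ standard Gaussian on $L$,

$$\mathbb E[1_{\mathcal G}\varrho^2]\le\mathbb E\operatorname{dist}(C\zeta,\mathcal K/2)^2\le-2C^2\log\mathbb P(C\zeta\in\mathcal K/2).$$

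The last step is Talagrand's inequality $W_2^2\le2\operatorname{KL}$ [19], applied to the Gaussian measure conditioned on this event. By Šidák's lemma [20], the probability of an intersection of symmetric slabs is at least the product of their probabilities. Here that product is at least $(1-2e^{-c\kappa^2/\tau^2})^d$, which proves (20). This way of bounding a distance to an intersection of slabs comes from discrepancy theory [21].

Next we prove (3). By (19), we may assume that $\sqrt d\,e^{-Ct^2}$ exceeds a large constant. We may also assume $d=2n+1$, since an extra parameter can be given its own group.

Let $m=\lceil10/\tau^2\rceil$, and call the parameters $x_1,y_1,\dots,x_n,y_n,w$. Use the following groups, where $\bar x$ is the mean of the $x_k$.

| Number of coefficients | Variance | Observed mean square |
|---|---|---|
| $m$ for each $k$ | $x_k$ | $Y_k$ |
| $m$ for each $k$ | $s_k=(1-\lambda)x_k+\lambda y_k$ | $Y_k'$ |
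| $nm$ | $s_0=(1-n^{-1/2})\bar x+n^{-1/2}w$ | $Y_0$ |

Inverting this linear map gives

$$V_{x_k}=\frac2m,\qquad V_{y_k}=\frac2m\cdot\frac{s_k^2+(1-\lambda)^2x_k^2}{\lambda^2y_k^2},\qquad V_w\le\frac{2}{mw^2}\Big(s_0^2+\frac1n\sum_kx_k^2\Big).$$

Let every true parameter equal one, and choose $\lambda\in[1/3,1/2]$ so that $V_{y_k}=\tau^2$ there. The true parameter then lies in $\mathcal W_\tau$.

The function $\sqrt{V_{y_k}}$ is increasing and convex in $x_k/y_k$, with slope at least $c\tau$ at one. At tolerance $\tau+t\tau^2$, its constraint is therefore $x_k\le r s_k$ for some $r$ with $1\le r\le\min\{2,1+Ct\tau\}$.

Maximize the likelihood over the group variances under only these constraints. It is strictly concave in the reciprocal variances, and the solution is

$$\hat x_k=Y_k-\tfrac12(Y_k-rY_k')_+,\qquad \hat w-1=\sqrt n\,(Y_0-1)-\frac{\sqrt n-1}{n}\sum_k(\hat x_k-1).$$

We have $\mathbb P(Y_k'\le1)\ge1/2$. By Stirling's formula, the density of $Y_k$ at $1+u$ is at least $c\sqrt m\,e^{-u-mu^2/4}$ for $u\ge0$. Hence $\mathbb E(Y_k-rY_k')_+\ge c\tau e^{-Ct^2}$.

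It follows that $\hat w-1$ has mean $b\ge c\tau\sqrt d\,e^{-Ct^2}$. By independence, its variance is at most $C\tau^2$. Chebyshev's inequality gives $\hat w-1\ge b/2$ with probability at least $0.9$. Markov's inequality gives $Y_0^2+\frac1n\sum_kY_k^2\le5$ with probability at least $0.5$.

When both events occur, the solution is positive and satisfies $V_w\le10/m\le\tau^2$. It is then feasible for the full problem, so it equals $\hat\theta^{(t)}$. This proves (3). ∎

**Corollary A.7 (Two Components).** *For $d=2$, $\limsup_{\tau\to0}\mathcal R(\hat\theta_{\rm IML})/\tau\le1$.*

*Proof.* Take any sequence of models and true parameters with $\tau\to0$. By Lemma A.1(i), the closure of the window in $\eta$-coordinates is a convex sector with apex $-\mathbf 1$ that contains $0$. Let $\eta^*$ be the projection of $P\xi$ onto this sector, and let $\tilde\eta$ represent the IML estimate.

Outside an event of probability $o(\tau^2)$, both $\mathcal E$ and $\|P\xi\|\le\tau^{-1/4}$ hold. There, the preceding proof gives $\|\tilde\eta\|\le C\|P\xi\|$. At both $\tilde\eta$ and $\eta^*$, (9) gives

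$$\ell(\eta)-\ell(0)=-\langle\xi,\eta\rangle+\tfrac12\|\eta\|^2+O(\sqrt\tau\,\|P\xi\|^2).$$

Since $\ell(\tilde\eta)\le\ell(\eta^*)$, convexity of the sector yields $\|\tilde\eta-\eta^*\|^2\le C\sqrt\tau\,\|P\xi\|^2$.

Use orthonormal coordinates on $L$ with first axis along $\mathbf 1$. The apex is at distance $\sqrt M\ge1/\tau$. Along a subsequence, the sectors converge to a strip $\mathbb R\times J$, where $J$ is an interval containing $0$, and $a_i/\|a_i\|$ converges.

By Lyapunov's theorem, $P\xi$ converges in law to $\mathcal N(0,2I)$, and its fourth moments are bounded. Projection onto the strip keeps the first coordinate and shrinks the independent second coordinate toward zero. Hence $\mathbb E\langle a_i,\eta^*\rangle^2\le(1+o(1))V_i$, and the claim follows. ∎

**Theorem A.8 (Best Estimator in the Window).** *The lifted estimator takes values in $\mathcal W_\tau$ and satisfies (5) when $d\le\tau^{-6}$. Inequality (6) holds for all $d$.*

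*Proof.* On $\mathcal E$, Lemma A.1 gives

$$\theta(1+\hat h)\le\hat\theta_{\rm lift}\le(1+\|\hat h\|_\infty)\,\theta.$$

By (11), $\mathbb E[1_{\mathcal E}\|\hat h\|_\infty^2]\le C\tau^2\log2d$, which proves (5).

For (6), we may assume by (19) that $d$ is large. Let $m=\lceil16/\tau^2\rceil$, and use $d$ groups of $m$ coefficients with variances $s_k=(1-\lambda)\theta_k+\lambda\bar\theta$. When $\bar\theta=1$,

$$V_k=\frac{2}{m(1-\lambda)^2}\left[\Big(1-\frac{2\lambda}d\Big)\Big(1-\lambda+\frac\lambda{\theta_k}\Big)^2+\frac{\lambda^2\big(d+(1-\lambda)^2\|\theta-\mathbf 1\|^2\big)}{d^2\theta_k^2}\right].$$

As a function of the two quantities $\theta_k$ and $\|\theta-\mathbf 1\|$, this is strictly decreasing in the first and increasing in the second.

Set $\mu=\min\{1,\frac14\tau\sqrt{\log d}\}$. Let $v^k$ have entry $1+\mu$ in position $k$ and $1-\mu/(d-1)$ elsewhere. At the smaller entries, the bracket tends uniformly to one as $d\to\infty$. We can therefore choose $\lambda\in[1/2,3/4]$ with $\max_iV_i(v^k)=\tau^2$. Then every $v^k$ lies in the window.

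We claim that every $\theta\in\mathcal W_\tau$ with $\bar\theta=1$ satisfies

$$\|\theta-\mathbf 1\|^2\le\|v^1-\mathbf 1\|^2\le2\mu^2. \tag{21}$$

If the first inequality failed, monotonicity would force $\min_k\theta_k\ge1-\mu/(d-1)$. Then $\theta$ would lie in the convex hull of the $v^k$, where that inequality holds. This contradiction proves (21).

Now let $\hat\theta$ take values in the window, and let $\vartheta$ be $\hat\theta$ rescaled to have mean one. By (21), at most $32$ indices satisfy $|\vartheta_k-1|>\mu/4$. Hence there are $k\ne l$ such that the event

$$\mathcal A=\{\max(|\vartheta_k-1|,|\vartheta_l-1|)>\mu/4\}$$

has $\mathbb P_{\mathbf 1}(\mathcal A)\le64/d$. On the other hand, $\operatorname{KL}(\mathbb P_{v^k}\|\mathbb P_{\mathbf 1})\le m\mu^2/4\le\frac{17}{64}\log d$. The data processing inequality gives, for large $d$,

$$\mathbb P_{v^k}(\mathcal A)\le\frac{\frac{17}{64}\log d+\log2}{\log(d/64)}\le\frac12.$$

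Outside $\mathcal A$, we have $\hat\theta_k/\hat\theta_l\le1+2\mu/3$, whereas $v^k_k/v^k_l\ge1+\mu$. One of these two parameters then has relative error at least $\mu/12$. Therefore $\mathcal R(\hat\theta)\ge\mu/24$. ∎
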